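# Exact coderivative formulas for the gap function of a Minty vector variational inequality at uniformly negative multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the set-valued gap function of a Minty vector variational inequality in Banach spaces, at multipliers that are uniformly negative on the ordering cone. For a compact constraint set and a continuous operator, we obtain exact formulas for its regular and mixed coderivatives. No differentiability, Lipschitzian selection or regularity is assumed. For the mixed coderivative we also prove two-sided estimates, which coincide when the limiting active functional is unique. In Asplund spaces they allow noncompact constraint sets and discontinuous operators, provided that the image sets are relatively compact and their profiles are closed. The results carry over to the normal coderivative when the cone meets the unit ball in a limited set. If the image space has dimension at least two, the conditions on the multiplier and on the cone are necessary for the corresponding limiting upper estimates to hold for all problems.

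**Keywords:** Minty vector variational inequality; gap function; coderivative; limited set; Asplund space

## 1 Introduction

Vector variational inequalities and their Minty counterparts (MVVI) go back to Giannessi [1, 2]. Gap functions turn them into optimization problems. Set-valued gap functions were introduced by Chen, Goh and Yang [3], and Meng and Li [4] studied contingent derivatives of the Minty gap function
$$N(x)=\operatorname{Max}_S\{F(z)(x-z)\mid z\in K\},\qquad x\in K.$$
Here $K\subset X$ is the constraint set, $F:K\to L(X,Y)$, and $S\subset Y$ is the ordering cone.

Coderivatives [5] give a dual approach to sensitivity. For scalar marginal functions, Mordukhovich, Nam and Yen [6] used upper Lipschitzian selections of the solution map to turn upper estimates into equalities. Efficient point maps were treated in [7, 8], and gap functions of vector variational inequalities in [9]. Later work covers finite-dimensional problems [11] and convex problems [12].

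The closest result is due to Xue and Zhang [10]. Let $M(x,y)=\{z\in K\mid F(z)(x-z)=y\}$. For compact $K$, continuous $F$ and a multiplier $y^*$ that is uniformly negative on $S$, their Theorem 4.1 gives
$$\hat D^*N(\hat x,\hat y)(y^*)\subset\bigcap_{z\in M(\hat x,\hat y)}\big(F(z)^*y^*+\hat{\mathcal N}(\hat x,K)\big),\tag{1}$$
$$D^*N(\hat x,\hat y)(y^*)\subset\bigcup_{z\in M(\hat x,\hat y)}\big(F(z)^*y^*+\mathcal N(\hat x,K)\big).\tag{2}$$
In (2), $D^*$ is the mixed coderivative, or the normal one if the cone has a compact base. One term of the union suffices if $M$ is inner semicontinuous. Their equalities [10, Corollary 4.1] require differentiability of $F$, an upper Lipschitzian selection of $M$, a stationarity equation for $y^*$ and, for the limiting coderivatives, regularity of $K$.

We improve these results in three ways. To our knowledge, the improvements are not contained in the works above.

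1. **Exactness.** For compact $K$ and continuous $F$, (1) is an equality if $-y^*$ is a regular normal to $N(\hat x)$ at $\hat y$, and its left side is empty otherwise. There is also an exact sequential formula for $D^*N$. The one-term version of (2) is an equality whenever $-y^*$ is a limiting normal to $N(\hat x)$ in the corresponding topology. None of the four extra hypotheses is needed (Corollary 4.1).
2. **Noncompact problems.** Under conditions (A1)–(A3) of Section 3, which require neither compactness of $K$ nor continuity of $F$, we refine (2) and prove a converse estimate (Theorem 4.1). This yields a pointwise formula for a class of monotone affine problems on bounded convex sets in reflexive spaces (Corollary 4.2).
3. **Optimal multipliers and cones.** Let $\dim Y\ge2$. The mixed version of (2) holds for all compact problems if and only if $y^*$ is uniformly negative. The normal version holds for all of them if and only if, in addition, $S$ meets the unit ball in a limited set (Theorems 4.1 and 4.2). This condition is strictly weaker than having a compact base.

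Section 2 collects the tools and proves a lemma that produces approximate normals. Section 3 computes the coderivatives of the profile map. Section 4 treats the gap function and the sharpness of the hypotheses.

All spaces are real Banach spaces, and products carry the sum norm. We write $B_r(x)$ for a closed ball, $\mathbb B$ for a closed unit ball, and $\overline{\operatorname{co}}^*$ for the weak* closed convex hull. The symbol $\operatorname{Limsup}$ denotes the set of weak* limits of sequences of values, with constant sequences of arguments allowed. The letter $\tau$ stands for either the norm or the weak* topology of $Y^*$.

## 2 Basic definitions and preliminaries

**Definition 2.1** [5] For $\varepsilon\ge0$ and $x\in\Omega$, put
$$\hat{\mathcal N}_\varepsilon(x,\Omega)=\Big\{x^*\ \Big|\ \limsup_{\Omega\ni v\to x}\frac{\langle x^*,v-x\rangle}{\|v-x\|}\le\varepsilon\Big\}.$$
This set is empty for $x\notin\Omega$. The regular normal cone is $\hat{\mathcal N}=\hat{\mathcal N}_0$. The limiting normal cone $\mathcal N(x,\Omega)$ consists of the weak* limits of sequences $x_k^*\in\hat{\mathcal N}_{\varepsilon_k}(x_k,\Omega)$ with $x_k\to x$ and $\varepsilon_k\downarrow0$. For $\Omega\subset Y$, the set of $\tau$-limits of such sequences is denoted by $\mathcal N_\tau(\cdot,\Omega)$.

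**Definition 2.2** [5] For $\Phi:X\rightrightarrows Y$, put
$$\hat D^*_\varepsilon\Phi(x,y)(y^*)=\{x^*\mid(x^*,-y^*)\in\hat{\mathcal N}_\varepsilon((x,y),\operatorname{gph}\Phi)\},$$
$$D^*_\tau\Phi(\hat x,\hat y)(y^*)=\operatorname*{Limsup}_{(x,y)\to(\hat x,\hat y),\ v^*\xrightarrow{\tau}y^*,\ \varepsilon\downarrow0}\hat D_\varepsilon^*\Phi(x,y)(v^*).$$
The regular coderivative is $\hat D^*=\hat D_0^*$. The construction $D_\tau^*$ is the mixed coderivative for the norm topology and the normal coderivative for the weak* topology. We omit $\tau$ when $\dim Y<\infty$.

**Definition 2.3** A functional $y^*$ is *uniformly negative* on a cone $S$ if there is $c>0$ with $\langle y^*,s\rangle\le-c\|s\|$ for all $s\in S$. A bounded subset of $Y$ is *limited* [13] if every weak* null sequence in $Y^*$ tends to zero uniformly on it.

Relatively compact sets are limited. We use the following standard results.

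**Proposition 2.1** (Ekeland's principle; see [5]) *Let $g$ be lower semicontinuous and bounded below on a closed set $\Omega$. Let $u\in\Omega$ satisfy $g(u)<\infty$, and let $\varepsilon>0$. Then some $u'\in\Omega$ satisfies $g(u')+\varepsilon\|u'-u\|\le g(u)$ and minimizes $g+\varepsilon\|\cdot-u'\|$ on $\Omega$.*

**Proposition 2.2** [5, Section 2.2 and Theorem 2.33] *Let $X$ be an Asplund space, for instance a reflexive space.*

(i) *Bounded sequences in $X^*$ have weak\* convergent subsequences.*

(ii) *Let $f$ be lower semicontinuous, let $g$ be Lipschitz, and let $f+g$ have a finite local minimum at $0$. For each $\eta>0$ there are $x',x''\in B_\eta(0)$ with $|f(x')-f(0)|\le\eta$ and $0\in\hat\partial f(x')+\hat\partial g(x'')+\eta\mathbb B$. Here $\hat\partial$ is the Fréchet subdifferential.*

The next lemma replaces a concave function by a linear one at a nearby point. It imposes no condition on $Y$.

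**Lemma 2.1** *Let $\Omega\subset X\times Y$ be closed, $(x,y)\in\Omega$, $y^*\in Y^*$ and $\varepsilon>0$. Let $D\subset X^*$ be nonempty and bounded, and assume that $X$ is Asplund or $D$ is relatively norm compact. Suppose that*
$$\inf_{a\in D}\langle a,v-x\rangle-\langle y^*,w-y\rangle\le\varepsilon(\|v-x\|+\|w-y\|)$$
*for all $(v,w)\in\Omega$ near $(x,y)$. Then every neighborhood of $(x,y)$ contains a point at which $(a,-y^*)$ is a $5\varepsilon$-normal to $\Omega$ for some $a\in\overline{\operatorname{co}}^*D$.*

*Proof* Assume $(x,y)=(0,0)$, and let the hypothesis hold on $\Omega_\rho=\Omega\cap B_\rho(0,0)$. Put
$$m(v)=\inf_{a\in D}\langle a,v\rangle,\qquad q(w)=\langle y^*,w\rangle+2\varepsilon\|w\|.$$
Then
$$q(w)\ge m(v)-\varepsilon\|v\|+\varepsilon\|w\|\quad\text{on }\Omega_\rho.\tag{3}$$
Let $f$ be the lower semicontinuous hull of $v\mapsto\inf\{q(w)\mid(v,w)\in\Omega_\rho\}$. By (3), $f\ge m-\varepsilon\|\cdot\|$ and $f(0)=0$.

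We claim that for each $\eta\in(0,\varepsilon)$ there are $x'\in B_\eta(0)$, $a\in\overline{\operatorname{co}}^*D$ and $\delta>0$ such that $f(x')\le\eta$ and
$$f(v)\ge f(x')+\langle a,v-x'\rangle-4\varepsilon\|v-x'\|\quad\text{on }B_\delta(x').\tag{4}$$

If $X$ is Asplund, apply Proposition 2.2(ii) with $g=-m+\varepsilon\|\cdot\|$. This is the support function of $-\overline{\operatorname{co}}^*D+\varepsilon\mathbb B$, so its subgradients lie in that set. Hence some $a\in\overline{\operatorname{co}}^*D$ lies within $2\varepsilon$ of $\hat\partial f(x')$, which gives (4).

If $D$ is relatively compact, take an $\varepsilon$-net $a_1,\dots,a_n$ in $D$ and use the standard smoothing
$$p_t(v)=t\log\sum_{i=1}^n e^{-\langle a_i,v\rangle/t}\ \ge\ -\min_i\langle a_i,v\rangle,\qquad t>0.$$
The function $g=f+p_t+2\varepsilon\|\cdot\|$ is nonnegative, and $g(0)=t\log n$. Proposition 2.1 gives a minimizer $x'$ of $g+\varepsilon\|\cdot-x'\|$ with
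$$\varepsilon\|x'\|\le t\log n,\qquad f(x')\le t\log n+\langle a_1,x'\rangle.$$
For small $t$, the claim follows with $a=-\nabla p_t(x')\in\operatorname{co}D$.

Now choose $(v_j,w_j)\in\Omega_\rho$ with $v_j\to x'$ and $q(w_j)\to f(x')$. By (3), $\limsup_j\|(v_j,w_j)\|$ is at most a fixed multiple of $\eta$. We take $\eta$ so small that this bound is less than $\rho$ and less than any prescribed radius. By (4), the function
$$Q(v,w)=q(w)-\langle a,v-x'\rangle+4\varepsilon\|v-x'\|$$
is at least $f(x')$ on the closed set $\Omega'=\Omega_\rho\cap(B_\delta(x')\times Y)$. Also $Q(v_j,w_j)\to f(x')$.

Proposition 2.1 gives points $u_j\in\Omega'$ that minimize $Q+\varepsilon\|\cdot-u_j\|$ on $\Omega'$ and satisfy $\|u_j-(v_j,w_j)\|\to0$. For large $j$, the sets $\Omega'$ and $\Omega$ coincide near $u_j$. The triangle inequality then gives $(a,-y^*)\in\hat{\mathcal N}_{5\varepsilon}(u_j,\Omega)$. □

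## 3 Coderivatives of a set-valued map

From now on, $K\subset X$ is nonempty and closed, $S\ne\{0\}$ is a closed convex pointed cone in $Y$, and $F:K\to L(X,Y)$ is a map. Put $\varphi(x,z)=F(z)(x-z)$ and, for $x\in K$,
$$G(x)=\varphi(x,K),\qquad H(x)=G(x)-S,$$
$$N(x)=\operatorname{Max}_SG(x)=\{y\mid G(x)\cap(y+S)=\{y\}\}.$$
All three maps are empty outside $K$. Unless stated otherwise, we assume the following.

- **(A1)** $\varphi(x,K)$ is relatively compact for every $x\in X$.
- **(A2)** $H(x)$ is closed for every $x\in K$.
- **(A3)** $X$ is Asplund, or $F(K)$ is relatively compact in $L(X,Y)$.

These conditions hold in arbitrary Banach spaces if $K$ is compact and $F$ is continuous. This section concerns the profile map $H$.

**Lemma 3.1**

(i) *The set $F(K)h$ is relatively compact for each $h\in X$, and $L:=\sup_{z\in K}\|F(z)\|<\infty$. Moreover, $H(x)\subset H(x')+L\|x-x'\|\mathbb B$ for $x,x'\in K$, and $\operatorname{gph}H$ is closed.*

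(ii) *$H(x)=N(x)-S$ for $x\in K$.*

(iii) *If $(x_k,w_k)\to(x,y)\in\operatorname{gph}N$ and $n_k\in G(x_k)\cap(w_k+S)$, then $n_k\to y$.*

*Proof* (i) We have $F(z)h=\varphi(h,z)-\varphi(0,z)$. The first two assertions follow from (A1) and uniform boundedness. The Lipschitz inclusion is then immediate, and with (A2) it shows that the graph is closed.

(ii) Let $w\in H(x)$. The nonempty compact set $\operatorname{cl}G(x)\cap(w+S)$ has a maximal element $n$ by Zorn's lemma. This element is also maximal in $\operatorname{cl}G(x)$. By (A2), $n\in G(x)-S$. Maximality gives $n\in G(x)$, so $n\in N(x)$.

(iii) Since $\operatorname{dist}(n_k,G(x))\le L\|x_k-x\|$, the sequence $(n_k)$ is relatively compact. Its cluster points lie in $H(x)\cap(y+S)=\{y\}$. □

Put $\kappa=1+L$ and fix $(\hat x,\hat y)\in\operatorname{gph}N$. Choose **any** map $\zeta:\operatorname{gph}N\to K$ with $\zeta(x,y)\in M(x,y)$. The set of *limiting active functionals* is
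$$C(y^*)=\operatorname*{Limsup}_{\operatorname{gph}N\ni(x,y)\to(\hat x,\hat y)}\{F(\zeta(x,y))^*y^*\}.$$
All results below hold for every choice of $\zeta$.

For $(v,w)\in\operatorname{gph}H$, choose $n(v,w)\in N(v)\cap(w+S)$ and put $A(v,w)=F(\zeta(v,n(v,w)))$. Note that $n(v,w)=w$ on $\operatorname{gph}N$. Since $\varphi$ is affine in its first variable,
$$w+A(v,w)(u-v)\in H(u)\quad\text{for all }u\in K.\tag{5}$$

**Lemma 3.2** *Let $y_k^*\xrightarrow{w^*}y^*$ and $r_k\to0^+$, and put*
$$D_k=\{A(v,w)^*y_k^*\mid(v,w)\in\operatorname{gph}H\cap B_{r_k}(\hat x,\hat y)\}.$$
*Every sequence $a_k\in D_k$ has a subsequence converging weak\* to a point of $C(y^*)$. Every sequence $a_k\in\overline{\operatorname{co}}^*D_k$ has a subsequence converging weak\* to a point of $\overline{\operatorname{co}}^*C(y^*)$.*

*Proof* Let $a_k=A_k^*y_k^*$ with $A_k=A(v_k,w_k)$. By Lemma 3.1(i), $A_k^*(y_k^*-y^*)\to0$ weak*. By (A3), a subsequence of $A_k^*y^*$ converges weak*. Its limit belongs to $C(y^*)$, because $n(v_k,w_k)\to\hat y$ by Lemma 3.1(iii).

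Now let $a_k\in\overline{\operatorname{co}}^*D_k$. If $X$ is Asplund, this bounded sequence has a weak* convergent subsequence. If $F(K)$ is relatively compact, then $a_k=T_k^*y_k^*$ with $T_k$ in the compact set $\overline{\operatorname{co}}F(K)$, and the same conclusion follows. Let $a$ be the limit.

For $h\in X$, choose $b_k\in D_k$ with $\langle a_k,h\rangle\le\langle b_k,h\rangle+1/k$. The first part gives $\langle a,h\rangle\le\sup_{b\in C(y^*)}\langle b,h\rangle$. The separation theorem completes the proof. □

**Lemma 3.3** *Let $(x,y)\in\operatorname{gph}H$ and $\varepsilon>0$.*

(i) *If $x^*\in\hat D^*_\varepsilon H(x,y)(y^*)$, then $-y^*\in\hat{\mathcal N}_\varepsilon(y,H(x))$ and $x^*-A(x,y)^*y^*\in\hat{\mathcal N}_{\kappa\varepsilon}(x,K)$.*

(ii) *Let $-y^*\in\hat{\mathcal N}_\varepsilon(y,H(x))$, $u^*\in\hat{\mathcal N}_\varepsilon(x,K)$ and $r>0$. There are $(x',y')\in B_r(x,y)$ and*
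$$a\in\overline{\operatorname{co}}^*\{A(v,w)^*y^*\mid(v,w)\in\operatorname{gph}H\cap B_r(x,y)\}$$
*such that $a+u^*\in\hat D^*_{10\kappa\varepsilon}H(x',y')(y^*)$.*

*Proof* (i) Test the normal inequality on $\{x\}\times H(x)$ and on the points $(u,y+A(x,y)(u-x))$, $u\in K$. The latter lie in $\operatorname{gph}H$ by (5).

(ii) For $(v,w)\in\operatorname{gph}H$, the point $w^0=w-A(v,w)(v-x)$ lies in $H(x)$, and $\|w^0-y\|\le\|w-y\|+L\|v-x\|$. Hence, near $(x,y)$,
$$\begin{aligned}\langle u^*+A(v,w)^*y^*,v-x\rangle-\langle y^*,w-y\rangle&=\langle u^*,v-x\rangle-\langle y^*,w^0-y\rangle\\&\le2\kappa\varepsilon(\|v-x\|+\|w-y\|).\end{aligned}$$
Apply Lemma 2.1 to $\operatorname{gph}H$ and $D=\{u^*+A(v,w)^*y^*\mid(v,w)\in\operatorname{gph}H\cap B_r(x,y)\}$. □

The next lemma is an $\varepsilon$-version of the familiar approximation of normals under set convergence; compare [16, Chapter 6].

**Lemma 3.4** *Let $\varepsilon>0$ and $-y^*\in\hat{\mathcal N}_\varepsilon(y,H(\hat x))$, and put $g(w)=\langle y^*,w-y\rangle+2\varepsilon\|w-y\|$. If $(x_j,w_j)\to(\hat x,y)$ in $\operatorname{gph}H$, then there are $y_j\to y$ such that, for large $j$,*
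$$g(y_j)\le g(w_j),\qquad -y^*\in\hat{\mathcal N}_{3\varepsilon}(y_j,H(x_j)).$$

*Proof* Choose $\rho>0$ with $g\ge0$ on $H(\hat x)\cap B_{2\rho}(y)$. By Lemma 3.1(i), for large $j$,
$$g\ge-(\|y^*\|+2\varepsilon)L\|x_j-\hat x\|\quad\text{on }H(x_j)\cap B_\rho(y).$$
Apply Proposition 2.1 on this set, starting from $w_j$, to obtain $y_j$. Since $g(w_j)\to0$, we get $\|y_j-w_j\|\to0$. Thus $y_j$ is eventually a local minimizer of $g+\varepsilon\|\cdot-y_j\|$ on $H(x_j)$, which proves the assertion. □

We first compute the regular coderivative. Put
$$R_\varepsilon(y^*)=\begin{cases}\bigcap_{a\in C(y^*)}\big(a+\hat{\mathcal N}_\varepsilon(\hat x,K)\big),&-y^*\in\hat{\mathcal N}_\varepsilon(\hat y,H(\hat x)),\\ \emptyset,&\text{otherwise.}\end{cases}$$

**Theorem 3.1** *For all $y^*\in Y^*$ and $\varepsilon\ge0$,*
$$\hat D^*_\varepsilon H(\hat x,\hat y)(y^*)\subset R_{\kappa\varepsilon}(y^*).$$
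*If $F(K)$ is relatively compact, then also $R_\varepsilon(y^*)\subset\hat D^*_{\kappa\varepsilon}H(\hat x,\hat y)(y^*)$, and so $\hat D^*H(\hat x,\hat y)(y^*)=R_0(y^*)$.*

*Proof* Let $x^*\in\hat D^*_\varepsilon H(\hat x,\hat y)(y^*)$. Restriction to $\{\hat x\}\times H(\hat x)$ gives the condition on $-y^*$.

Let $a\in C(y^*)$ be the weak* limit of $A_k^*y^*$, where $A_k=A(x_k,y_k)$ and $(x_k,y_k)\to(\hat x,\hat y)$ in $\operatorname{gph}N$. Given $\varepsilon'>\varepsilon$, the normal inequality holds with constant $\varepsilon'$ on some set $\operatorname{gph}H\cap B_\delta(\hat x,\hat y)$. If $v\in K$ and $\kappa\|v-\hat x\|<\delta$, then $(v,y_k+A_k(v-x_k))$ lies in this set for large $k$. Passing to the limit gives
$$\langle x^*-a,v-\hat x\rangle\le\kappa\varepsilon'\|v-\hat x\|.$$
This proves the first inclusion.

Conversely, let $x^*\in R_\varepsilon(y^*)$. Take any sequence $(v_k,w_k)\in\operatorname{gph}H$ whose distances $\rho_k>0$ from $(\hat x,\hat y)$ tend to zero. Put $A_k=A(v_k,w_k)$ and $w_k^0=w_k-A_k(v_k-\hat x)\in H(\hat x)$. Along a subsequence, $A_k^*y^*$ converges in norm to some $a\in C(y^*)$. Along it,
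$$\begin{aligned}\langle x^*,v_k-\hat x\rangle-\langle y^*,w_k-\hat y\rangle&=\langle x^*-a,v_k-\hat x\rangle-\langle y^*,w_k^0-\hat y\rangle+o(\rho_k)\\&\le\varepsilon\|v_k-\hat x\|+\varepsilon\|w_k^0-\hat y\|+o(\rho_k)\\&\le\kappa\varepsilon\rho_k+o(\rho_k).\end{aligned}$$
Since the original sequence was arbitrary, the second inclusion follows. □

For limiting coderivatives, the relevant normals to $K$ are those that can be approached while $-y^*$ is asymptotically normal to the values of the map. For $\Phi=H$ or $\Phi=N$, let $\Lambda_\Phi(y^*)$ be the set of weak* limits of sequences $u_k^*$ satisfying
$$u_k^*\in\hat{\mathcal N}_{\varepsilon_k}(x_k,K),\qquad-y_k^*\in\hat{\mathcal N}_{\varepsilon_k}(y_k,\Phi(x_k))\tag{6}$$
for some $(x_k,y_k)\to(\hat x,\hat y)$, $y_k^*\xrightarrow{\tau}y^*$ and $\varepsilon_k\to0^+$.

**Theorem 3.2** *For every $y^*\in Y^*$ the following hold.*

(i) *$D^*_\tau H(\hat x,\hat y)(y^*)\subset C(y^*)+\Lambda_H(y^*)$ and $\Lambda_H(y^*)\subset D^*_\tau H(\hat x,\hat y)(y^*)-\overline{\operatorname{co}}^*C(y^*)$.*

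(ii) *$\Lambda_H(y^*)\subset\mathcal N(\hat x,K)$, with equality if $-y^*\in\mathcal N_\tau(\hat y,H(\hat x))$.*

(iii) *If $\hat x\in\operatorname{int}K$ and $-y^*\in\hat{\mathcal N}(\hat y,H(\hat x))$, then $\overline{\operatorname{co}}^*D^*_\tau H(\hat x,\hat y)(y^*)=\overline{\operatorname{co}}^*C(y^*)$.*

*Proof* (i) Let $x_k^*\in\hat D^*_{\varepsilon_k}H(x_k,y_k)(y_k^*)$ be sequences defining an element $x^*$ of the coderivative. By Lemma 3.3(i), $u_k^*=x_k^*-A(x_k,y_k)^*y_k^*$ satisfies (6) with $\kappa\varepsilon_k$. By Lemma 3.2, a subsequence of $A(x_k,y_k)^*y_k^*$ converges weak* to some $a\in C(y^*)$. Thus $x^*-a\in\Lambda_H(y^*)$.

Conversely, take sequences (6) defining $u^*\in\Lambda_H(y^*)$. Lemma 3.3(ii) with $r=1/k$ gives
$$a_k+u_k^*\in\hat D^*_{10\kappa\varepsilon_k}H(x_k',y_k')(y_k^*),\qquad(x_k',y_k')\to(\hat x,\hat y).$$
By Lemma 3.2, a subsequence of $a_k$ converges weak* to some $a\in\overline{\operatorname{co}}^*C(y^*)$. Hence $a+u^*\in D^*_\tau H(\hat x,\hat y)(y^*)$.

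(ii) The inclusion follows from the definition. For the converse, let $u^*$ be the weak* limit of $u_j^*\in\hat{\mathcal N}_{\eta_j}(x_j,K)$, where $x_j\to\hat x$ and $\eta_j\to0$. Choose $-y_k^*\in\hat{\mathcal N}_{\varepsilon_k}(w_k,H(\hat x))$ with $w_k\to\hat y$, $y_k^*\xrightarrow{\tau}y^*$ and $\varepsilon_k\to0^+$.

For fixed $k$, we have $\operatorname{dist}(w_k,H(x_j))\to0$ as $j\to\infty$. Lemma 3.4 therefore gives increasing indices $j_k$ and points $y_k$ with
$$\|y_k-w_k\|\le1/k,\qquad-y_k^*\in\hat{\mathcal N}_{3\varepsilon_k}(y_k,H(x_{j_k})).$$
Together with $u_{j_k}^*$, these show that $u^*\in\Lambda_H(y^*)$.

(iii) By (i) and (ii), the coderivative is contained in $C(y^*)$. Fix $a_0\in C(y^*)$ and a unit vector $h\in X$. By separation, it suffices to find $a$ in the coderivative with $\langle a,h\rangle\le\langle a_0,h\rangle$.

Fix $\varepsilon\in(0,1]$ and let $g$ be as in Lemma 3.4 with $y=\hat y$. Put $x_j=\hat x+t_jh\in K$, where $t_j\downarrow0$. Applying (5) sufficiently far along a sequence defining $a_0$, we find $w_j\in H(x_j)$ with
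$$\|w_j-\hat y\|\le\kappa t_j,\qquad\langle y^*,w_j-\hat y\rangle\le t_j(\langle a_0,h\rangle+\varepsilon).$$
Lemma 3.4 gives $y_j\to\hat y$ such that, for large $j$,
$$g(y_j)\le t_j(\langle a_0,h\rangle+3\kappa\varepsilon),\qquad-y^*\in\hat{\mathcal N}_{3\varepsilon}(y_j,H(x_j)).$$

Let $(v,w)\in\operatorname{gph}H\cap B_{t_j^2}(x_j,y_j)$ and $A=A(v,w)$. The point $w^0=w-A(v-\hat x)\in H(\hat x)$ lies within $\kappa t_j^2$ of $y_j-t_jAh$. Since $g\ge0$ on $H(\hat x)$ near $\hat y$, for large $j$ we have
$$0\le g(w^0)\le g(y_j)-t_j\langle A^*y^*,h\rangle+2\varepsilon Lt_j+(\|y^*\|+2)\kappa t_j^2.$$
So for large $j$, all such $(v,w)$ satisfy $\langle A^*y^*,h\rangle\le\langle a_0,h\rangle+6\kappa\varepsilon$.

Lemma 3.3(ii), with $u^*=0$ and $r=t_j^2$, now gives $(x_j',y_j')\to(\hat x,\hat y)$ and
$$a_j\in\hat D^*_{30\kappa\varepsilon}H(x_j',y_j')(y^*),\qquad\langle a_j,h\rangle\le\langle a_0,h\rangle+6\kappa\varepsilon.$$
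Take $\varepsilon=1/k$ and $j=j(k)$ sufficiently large. Lemma 3.2 yields a weak* convergent subsequence, whose limit is the required $a$. □

**Remark 3.1** Part (iii) is a vector analogue of the Danskin–Clarke formula for maximum functions [17].

**Example 3.1** Take the data of [10, Examples 3.1 and 4.1]: $K=[-1,1]$, $S=\mathbb R_+$, $F(z)=z^2$ and $(\hat x,\hat y)=(-1,0)$. Here $N(x)=\{x+1\}$ and $M(\hat x,\hat y)=\{-1,0\}$, and $M$ is not inner semicontinuous.

Only efficient values have to be represented by $\zeta$, so we may take $\zeta\equiv-1$. Then $C(y^*)=\{y^*\}$. For $y^*<0$, Theorems 3.1 and 3.2 give
$$\hat D^*H(\hat x,\hat y)(y^*)=D^*H(\hat x,\hat y)(y^*)=(-\infty,y^*].$$
The right side of (2) is the larger set $(-\infty,0]$.

## 4 Coderivatives of gap functions

Problem (MVVI) asks for $x\in K$ such that $F(z)(z-x)\notin-S\setminus\{0\}$ for all $z\in K$. This is equivalent to $0\in N(x)$, and $N$ is the gap function of [4, 10].

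Passing between an efficient point map and its profile by means of a uniformly signed multiplier is an idea from [7–9]. We need the following quantitative form.

**Lemma 4.1** *Let $\langle y^*,s\rangle\le-c\|s\|$ on $S$, and let $0\le\varepsilon<c$. For all $(x,y)$,*
$$\hat D^*_\varepsilon N(x,y)(y^*)=\hat D^*_\varepsilon H(x,y)(y^*).$$
*Moreover, $-y^*\in\hat{\mathcal N}_\varepsilon(y,N(x))$ if and only if $-y^*\in\hat{\mathcal N}_\varepsilon(y,H(x))$.*

*Proof* Let $x^*\in\hat D^*_\varepsilon H(x,y)(y^*)$ and $s=n(x,y)-y$. The points $y+ts$, $0\le t\le1$, lie in $H(x)$. Hence $c\|s\|\le\varepsilon\|s\|$, so $s=0$ and $y\in N(x)$. Since $\operatorname{gph}N\subset\operatorname{gph}H$, we get $x^*\in\hat D^*_\varepsilon N(x,y)(y^*)$.

Conversely, let $x^*\in\hat D^*_\varepsilon N(x,y)(y^*)$ and $\varepsilon<\varepsilon'<c$. If $(v,w)\in\operatorname{gph}H$ is close to $(x,y)$, then $n=n(v,w)$ is close to $y$ by Lemma 3.1(iii). Therefore
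$$\begin{aligned}\langle x^*,v-x\rangle-\langle y^*,w-y\rangle&\le\varepsilon'(\|v-x\|+\|n-y\|)-c\|n-w\|\\&\le\varepsilon'(\|v-x\|+\|w-y\|).\end{aligned}$$
The same arguments with $v=x$ prove the second assertion. □

We now state the main result. Write $\Lambda=\Lambda_N$.

**Theorem 4.1** *Assume (A1)–(A3). Let $\hat y\in N(\hat x)$, and let $y^*$ be uniformly negative on $S$. In (ii)–(iv), if $\tau$ is the weak\* topology, assume also that $S\cap\mathbb B$ is limited.*

(i) *If $F(K)$ is relatively compact, then*
$$\hat D^*N(\hat x,\hat y)(y^*)=\begin{cases}\bigcap_{a\in C(y^*)}\big(a+\hat{\mathcal N}(\hat x,K)\big),&-y^*\in\hat{\mathcal N}(\hat y,N(\hat x)),\\ \emptyset,&\text{otherwise.}\end{cases}$$

(ii) *We have*
$$D^*_\tau N(\hat x,\hat y)(y^*)\subset C(y^*)+\Lambda(y^*),\qquad\Lambda(y^*)\subset D^*_\tau N(\hat x,\hat y)(y^*)-\overline{\operatorname{co}}^*C(y^*).$$
*In particular, the coderivative is nonempty exactly when $\Lambda(y^*)$ is nonempty. If $C(y^*)=\{a\}$, then*
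$$D^*_\tau N(\hat x,\hat y)(y^*)=a+\Lambda(y^*).$$

(iii) *$\Lambda(y^*)\subset\mathcal N(\hat x,K)$, with equality if $-y^*\in\mathcal N_\tau(\hat y,N(\hat x))$.*

(iv) *If $\hat x\in\operatorname{int}K$ and $-y^*\in\hat{\mathcal N}(\hat y,N(\hat x))$, then $\overline{\operatorname{co}}^*D^*_\tau N(\hat x,\hat y)(y^*)=\overline{\operatorname{co}}^*C(y^*)$.*

*Proof* Part (i) follows from Theorem 3.1 and Lemma 4.1 with $\varepsilon=0$.

Let $c$ be a constant of uniform negativity for $y^*$. Under our hypotheses, every sequence $y_k^*\xrightarrow{\tau}y^*$ converges uniformly on $S\cap\mathbb B$. So $\langle y_k^*,s\rangle\le-(c/2)\|s\|$ on $S$ for large $k$, and Lemma 4.1 applies to the tails of all defining sequences. Consequently,
$$D^*_\tau N(\hat x,\hat y)(y^*)=D^*_\tau H(\hat x,\hat y)(y^*),\qquad\Lambda_N(y^*)=\Lambda_H(y^*).$$
Likewise, $-y^*\in\mathcal N_\tau(\hat y,N(\hat x))$ if and only if $-y^*\in\mathcal N_\tau(\hat y,H(\hat x))$. Parts (ii)–(iv) now follow from Theorem 3.2. □

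We next specialize to the setting of [10]. Put
$$E_\varepsilon(x,y,v^*)=\begin{cases}\bigcap_{z\in M(x,y)}\big(F(z)^*v^*+\hat{\mathcal N}_\varepsilon(x,K)\big),&-v^*\in\hat{\mathcal N}_\varepsilon(y,N(x)),\\ \emptyset,&\text{otherwise.}\end{cases}$$
Recall that $M$ is inner semicontinuous at $(\hat x,\hat y,\hat z)$ if $\operatorname{dist}(\hat z,M(x,y))\to0$ as $(x,y)\to(\hat x,\hat y)$ in $\operatorname{dom}M$.

**Corollary 4.1** *Let $K$ be compact and $F$ continuous. Let $\hat y$, $y^*$, $S$ and $\tau$ be as in Theorem 4.1.*

(i) *We have $\hat D^*N(\hat x,\hat y)(y^*)=E_0(\hat x,\hat y,y^*)$ and*
$$D^*_\tau N(\hat x,\hat y)(y^*)=\operatorname*{Limsup}_{(x,y)\to(\hat x,\hat y),\ v^*\xrightarrow{\tau}y^*,\ \varepsilon\downarrow0}E_\varepsilon(x,y,v^*).$$
*Moreover, (2) holds for $D^*_\tau$.*

(ii) *Let $\hat z\in M(\hat x,\hat y)$. Suppose that $M$ is inner semicontinuous at $(\hat x,\hat y,\hat z)$, or that $F(\cdot)^*y^*$ is constant on $M(\hat x,\hat y)$. Then*
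$$D^*_\tau N(\hat x,\hat y)(y^*)=F(\hat z)^*y^*+\Lambda(y^*).$$
*This set equals $F(\hat z)^*y^*+\mathcal N(\hat x,K)$ whenever $-y^*\in\mathcal N_\tau(\hat y,N(\hat x))$.*

(iii) *If $\hat x\in\operatorname{int}K$ and $-y^*\in\hat{\mathcal N}(\hat y,N(\hat x))$, then the two sides of (2) have the same weak\* closed convex hull.*

*Proof* Compactness and continuity give
$$C(y^*)\subset\{F(z)^*y^*\mid z\in M(\hat x,\hat y)\}.\tag{7}$$
Each element $F(z)^*y^*$ on the right belongs to $C(y^*)$ if we choose $\zeta(\hat x,\hat y)=z$. These two facts and Theorem 4.1 prove (2) and (iii).

The same two facts hold at every $(x,y)\in\operatorname{gph}N$. If $v^*$ is uniformly negative with a constant larger than $\kappa\varepsilon$, then Theorem 3.1 and Lemma 4.1 give
$$\hat D^*_\varepsilon N(x,y)(v^*)\subset E_{\kappa\varepsilon}(x,y,v^*),\qquad E_\varepsilon(x,y,v^*)\subset\hat D^*_{\kappa\varepsilon}N(x,y)(v^*).$$
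Taking $\varepsilon=0$ proves the first formula in (i), and passing to the limit proves the second.

In (ii) it suffices to arrange that $C(y^*)=\{F(\hat z)^*y^*\}$. Under the first hypothesis, let $\zeta(x,y)$ be a point of $M(x,y)$ nearest to $\hat z$. Under the second, use (7). □

**Remark 4.1** These results contain Theorem 4.2 and Corollary 4.1 of [10]. The conditions on $F$ and $y^*$ imposed there imply
$$-\langle y^*,\varphi(\hat x,z)-\hat y\rangle\le o(\|z-\hat z\|).$$
An upper Lipschitzian selection then gives $-y^*\in\hat{\mathcal N}(\hat y,G(\hat x))$, and using it as $\zeta$ makes $C(y^*)$ a singleton.

The stationarity equation in [10, Corollary 4.1] is linear in $y^*$, so it makes $y^*$ a regular normal as well. For $Y=\mathbb R$, that corollary therefore applies only if $\hat y$ is isolated in $G(\hat x)$.

The next example shows that $\Lambda(y^*)$ can be a nonempty proper subset of $\mathcal N(\hat x,K)$, even for polynomial data.

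**Example 4.1** Let $K=[0,2]$, $S=\mathbb R^2_+$ and
$$b(z)=\big(1+(z-1)^3,\ 1-(z-1)^3-2(z-1)^4\big).$$
Since $b(0)=0$, the map $F(z)=-b(z)/z$ is polynomial, and $\varphi(x,z)=(1-x/z)b(z)$ for $z>0$. Take $\hat x=0$ and $\hat y=(1,1)$, so that $M(\hat x,\hat y)=\{1\}$.

Near $\hat y$, the set $N(0)$ is the $C^1$ curve $(1+u,\,1-u-2|u|^{4/3})$, where $u=(z-1)^3$. Thus $M$ has no upper Lipschitzian selection, and $\mathcal N(\hat y,N(0))=\mathbb R(1,1)$. Corollary 4.1 gives
$$D^*N(0,\hat y)(-1,-1)=(-\infty,2].$$

Now let $y^*=(-1,-2)$. We have $\partial_z\varphi=(1-x/z)b'(z)+xb(z)/z^2$. For small $t>0$, the equation $\langle y^*,\partial_z\varphi(x,1+t)\rangle=0$ has a solution $x(t)=t^2(1+o(1))$.

On a fixed neighborhood of $z=1$, the first component of $\partial_z\varphi(x(t),z)$ is positive, and the second is negative for $z\ge1+t$. By Lemma 3.1(iii), points $z$ outside this neighborhood give no dominating value for small $t$. Hence $\varphi(x(t),1+t)\in N(x(t))$, and $-y^*$ is a regular normal there. So $0\in\Lambda(y^*)$.

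Since $-y^*\notin\mathbb R(1,1)$, every sequence in (6) eventually has $x_k\in\operatorname{int}K$. Therefore $\Lambda(y^*)=\{0\}$ and
$$D^*N(0,\hat y)(-1,-2)=\{3\}.$$
Estimate (2) gives only $(-\infty,3]$.

For monotone affine problems we obtain a pointwise formula without norm compactness of $K$.

**Corollary 4.2** *Let $X$ be reflexive, $K$ bounded, closed and convex, $Y=\mathbb R^m$ and $S=\mathbb R^m_+$. Let $F(z)h=(\langle T_iz+q_i,h\rangle)_{i=1}^m$, where $q_i\in X^*$ and $T_i\in L(X,X^*)$ satisfy*
$$\langle T_ih,h\rangle\ge0\ \text{ for all }i,\qquad\sum_i\langle T_ih,h\rangle>0\qquad(h\ne0).$$
*For $\hat y\in N(\hat x)$, the set $M(\hat x,\hat y)$ is a singleton $\{\hat z\}$. For every $y^*\in-\operatorname{int}\mathbb R_+^m$,*
$$D^*N(\hat x,\hat y)(y^*)=\begin{cases}F(\hat z)^*y^*+\mathcal N(\hat x,K),&\hat z\text{ minimizes }\langle y^*,\varphi(\hat x,\cdot)\rangle\text{ on }K,\\ \emptyset,&\text{otherwise.}\end{cases}$$

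*Proof* The components of $\varphi(x,\cdot)$ are continuous and concave, hence weakly upper semicontinuous. They are bounded on the weakly compact set $K$. Thus (A1)–(A3) hold, and each $H(x)$ is convex. The midpoint of two distinct points of $M(\hat x,\hat y)$ would give a value in $\hat y+(S\setminus\{0\})$. So $M(\hat x,\hat y)=\{\hat z\}$.

If $(x_k,y_k)\to(\hat x,\hat y)$ in $\operatorname{gph}N$, every weak subsequential limit $z$ of $\zeta(x_k,y_k)$ satisfies $\varphi(\hat x,z)\in\hat y+S$. Hence $z=\hat z$. The operators $T_i$ are weakly continuous, so $C(y^*)=\{F(\hat z)^*y^*\}$.

If $\hat z$ is a minimizer, then $-y^*\in\hat{\mathcal N}(\hat y,N(\hat x))$, and Theorem 4.1 gives the first case. Conversely, suppose that the coderivative is nonempty. Then $\Lambda_H(y^*)\ne\emptyset$, and by convexity the sequences in (6) satisfy
$$-\langle y_k^*,\varphi(x_k,z)-y_k\rangle\le\varepsilon_k\|\varphi(x_k,z)-y_k\|\quad\text{for all }z\in K.$$
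Passing to the limit shows that $\hat z$ is a minimizer. □

We now show that the hypotheses on $y^*$ and $S$ are necessary for the limiting upper estimates.

**Theorem 4.2** *Let $\dim Y\ge2$ and $y^*\in Y^*$. Suppose that $y^*$ is not uniformly negative on $S$, or that $\tau$ is the weak\* topology and $S\cap\mathbb B$ is not limited. Then there is a continuous map $F:K=[0,1]^2\to L(\mathbb R^2,Y)$ such that*
$$0\in N(0),\qquad M(0,0)=\{0\},\qquad F(0)=0,\qquad(1,0)\in D^*_\tau N(0,0)(y^*).$$
*In particular, (2) fails for $D^*_\tau$ at a solution of (MVVI), since its right side is $-\mathbb R^2_+$.*

*Proof* **Step 1: the multipliers.** We find $p_k\in S\setminus\{0\}$ and $y_k^*\xrightarrow{\tau}y^*$ with $\langle y_k^*,p_k\rangle\ge0$.

In the first case, choose unit vectors $p_k\in S$ with $\langle y^*,p_k\rangle\ge-\|y^*\|/k$, and unit functionals $f_k$ with $\langle f_k,p_k\rangle=1$. Put $y_k^*=y^*+\|y^*\|f_k/k$.

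In the second case, there are a weak* null sequence $f_k$ and points $p_k\in S\cap\mathbb B$ with $\langle f_k,p_k\rangle\ge1$. Put $y_k^*=y^*+\|y^*\|f_k$.

In both cases $y_k^*=0$ if $y^*=0$.

**Step 2: boundary directions of $S$.** No half-space $\{f<0\}$ with $f\in Y^*\setminus\{0\}$ is contained in $S\cup(-S)$. Otherwise, by connectedness, it would lie in one of these two cones. Then $S$ would contain $\ker f\ne\{0\}$, contrary to pointedness.

We can therefore choose $e\notin S\cup(-S)$, with $\langle y^*,e\rangle<0$ if $y^*\ne0$. After discarding finitely many terms, $\gamma_k:=-\langle y_k^*,e\rangle\ge0$.

Since $S$ is closed and $-e\notin S$, there is a largest $r_k\ge0$ with $p_k-r_ke\in S$. This vector is nonzero because $e\notin S$. Let $s_k$ be its normalization. Then $e$ and $s_k$ are linearly independent, $\langle y_k^*,s_k\rangle\ge0$, and
$$\mu s_k-re\notin S\quad\text{for all }\mu\in\mathbb R,\ r>0.\tag{8}$$
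For $\mu>0$, (8) follows from the maximality of $r_k$. For $\mu\le0$, it follows from $-e\notin S$.

**Step 3: the operator.** Put $\theta_k=4^{-k}$ and $\beta_k(\theta)=\max\{0,\theta_k/2-|\theta-\theta_k|\}$ for $k\ge1$. These functions have disjoint supports, and $\sigma(\theta)=\sum_k\beta_k(\theta)s_k$ is continuous on $[0,1]$. Write $z=(t^2,\theta)$ with $t,\theta\in[0,1]$, and define
$$F(z)h=(th_1+\theta h_2)e+th_2\,\sigma(\theta).$$
Then $F$ is continuous and $F(0)=0$. For $x=(\xi_1,\xi_2)$,
$$\varphi(x,z)=\big[t(\xi_1-t^2)+\theta(\xi_2-\theta)\big]e+t(\xi_2-\theta)\sigma(\theta).$$
In particular, for $\vartheta\in[0,1/2]$,
$$\varphi((0,2\vartheta),z)-\vartheta^2e=-\big[t^3+(\theta-\vartheta)^2\big]e+t(2\vartheta-\theta)\sigma(\theta).$$
By (8), this vector lies in $S$ only for $z=(0,\vartheta)$. Hence
$$\vartheta^2e\in N((0,2\vartheta)),\qquad M((0,2\vartheta),\vartheta^2e)=\{(0,\vartheta)\}.$$
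Taking $\vartheta=0$ gives the first two assertions.

**Step 4: the normals.** Fix $k$, and put $x_k=(0,2\theta_k)$ and $y_k=\theta_k^2e$. Let $(x,y)\in\operatorname{gph}N$ be at a small distance $\rho$ from $(x_k,y_k)$, and let $z=(t^2,\theta)\in M(x,y)$. By compactness, $z$ is close to $(0,\theta_k)$. So $\mu:=(\xi_2-\theta)\beta_k(\theta)\ge\theta_k^2/4$.

Using $\theta(\xi_2-\theta)\le\xi_2^2/4$, we can write
$$y-y_k=\alpha e+t\mu s_k,\qquad\alpha\le t\xi_1+\theta_k(\xi_2-2\theta_k)+\tfrac14(\xi_2-2\theta_k)^2.$$
Linear independence of $e$ and $s_k$ gives $t=O(\rho)$.

Efficiency of $y$ forces $\xi_1\le3t^2$. Indeed, if $t<\sqrt{\xi_1/3}$, there is $t'\in(\sqrt{\xi_1/3},\sqrt{\xi_1}]$ with $t'(\xi_1-t'^2)=t(\xi_1-t^2)$. Then $(t'^2,\theta)\in K$ and
$$\varphi(x,(t'^2,\theta))-y=(t'-t)\mu s_k\in S\setminus\{0\},$$
which is impossible.

With $x_k^*=(1,-\gamma_k\theta_k)$, we conclude that
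$$\langle x_k^*,x-x_k\rangle-\langle y_k^*,y-y_k\rangle\le3t^2+\gamma_k\big(t\xi_1+\tfrac14(\xi_2-2\theta_k)^2\big)=O(\rho^2).$$
Thus $x_k^*\in\hat D^*N(x_k,y_k)(y_k^*)$. Since $(x_k,y_k)\to(0,0)$ and $x_k^*\to(1,0)$, the theorem follows. □

**Remark 4.2** Let $\dim Y\ge2$ and let $y^*$ be uniformly negative. By Corollary 4.1 and Theorem 4.2, the normal version of (2) holds for all problems with compact $K$ and continuous $F$ exactly when $S\cap\mathbb B$ is limited. Classical Banach space results [13, 14] give three consequences.

- If $Y$ is separable or reflexive, limited sets are relatively compact. In these spaces a compact base is necessary.
- By the Josefson–Nissenzweig theorem, a ball is limited only in finite dimensions. If $\operatorname{int}S\ne\emptyset$, the condition is therefore equivalent to $\dim Y<\infty$.
- By Phillips' lemma, the unit ball of $c_0$ is limited in $\ell^\infty$. So the cone $S=\{s\in c_0\mid s_1\ge\sup_{n\ge2}|s_n|\}\subset\ell^\infty$ and the multiplier $\langle y^*,s\rangle=-s_1$ satisfy our hypotheses, although $S$ has no compact base.

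Finally, the class of Asplund spaces in (A3) cannot be enlarged.

**Example 4.2** Let $X$ be any non-Asplund space. By [15, Theorem I.5.3], it has an equivalent rough norm: there is $\vartheta>0$ such that
$$\limsup_{h\to0}\frac{\|x+h\|+\|x-h\|-2\|x\|}{\|h\|}\ge\vartheta\quad\text{for all }x\ne0.$$
Use this norm, and let $K=\mathbb B$, $Y=\mathbb R$ and $S=\mathbb R_+$. Choose $F(z)\in X^*$ with $\|F(z)\|=\|z\|$ and $F(z)z=\|z\|^2$. Then $\varphi(x,z)\le\|x\|^2/4$, with equality at $z=x/2$. So $N(x)=\{\|x\|^2/4\}$ on $K$, and (A1) and (A2) hold.

Let $0<\|\hat x\|<1$ and $\hat y=\|\hat x\|^2/4$. Constant sequences in (6) show that $0\in\Lambda(-1)$. Suppose that $\hat D^*_\varepsilon N(x,y)(-\lambda)\ne\emptyset$, where $\varepsilon,\lambda>0$ and $0<\|x\|<1$. Adding the normal inequalities at $x+h$ and $x-h$, and using convexity of $r\mapsto r^2/4$, gives for small $h$
$$\tfrac12\lambda\|x\|\big(\|x+h\|+\|x-h\|-2\|x\|\big)\le6\varepsilon\|h\|.$$
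Thus $\lambda\|x\|\vartheta\le12\varepsilon$. This is impossible as $x\to\hat x$, $\lambda\to1$ and $\varepsilon\downarrow0$. Hence $D^*N(\hat x,\hat y)(-1)=\emptyset$, and the conclusion of Theorem 4.1(ii) fails.
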